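\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cL}{\mathcal{L}}

\title{A short proof of the two-path posterior of a\\ Bathtub Failure Rate via Leibniz's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bathtub-shaped failure rates driven by a completely random measure are
considered. Ho~(2007) showed that their posterior distribution, given the
change point, is a mixture over two independent $\bS$-paths. That proof starts
from the partition-based posterior of James~(2005) and then regroups and counts
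the partitions. We prove the same theorem directly from the Laplace functional
of the prior, without Poisson calculus, latent variables or partitions. On each
side of the change point the likelihood involves nested intervals, and nesting
reduces all the required derivatives of the Laplace functional to a single one.
Leibniz's rule then produces the paths together with their weights. The Bayes
estimator and an exact sampler for the paths are read off from the same
calculation.
\end{abstract}

\section{Introduction}

Many lifetimes have a failure rate that first falls and later rises, known as a
bathtub-shaped failure rate~(BFR). A Bayesian can impose such a shape, without
a parametric family, by integrating an indicator kernel against a random
measure. For monotone rates this was done by Dykstra and Laud~(1981) and Lo and
Weng~(1989), who used weighted gamma processes and expressed the posterior
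through integer sequences now called $\bS$-paths; see also Brunner and
Lo~(1989). James~(2005) described the posterior for general kernels and
completely random measures in terms of partitions. From that description,
Ho~(2006) deduced a one-path formula for monotone rates, and Ho~(2007) a
two-path formula for the BFRs
\begin{equation}\label{bathtub}
\lambda(t|\mu,\theta)=\int_{\R}
[\I(t-\theta\le u<0)+\I(0<u\le t-\theta)]\,\mu(du),\qquad t>0.
\end{equation}
Here $\I$ denotes an indicator, $\theta$ is the change point, and $\mu$ is a
completely random measure on $\R$.

The two-path formula [Ho~(2007), Theorem~2.1] is the subject of this paper. The
only proof we know of is the original one, which follows the same plan as
Ho~(2006). Its first part is Theorem~4.1 of James~(2005), which rests on an
exponential change of measure and a partition-based Palm disintegration for
Poisson random measures. Its second part splits each partition in two, relabels
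the cells by their largest elements, and collects the partitions belonging to
each path by a count of Brunner and Lo~(1989). Replacing the first part by the
moment--cumulant formula would still give a sum over partitions, and would leave
the second part to be done.

The proof below needs neither part. It shows that each side of $\theta$
contributes to the posterior Laplace functional through an ordered product
\[
(D+K_1)(D+K_2)\cdots(D+K_n)\,1,
\]
where $D$ is one derivative and $K_j$ is an explicit integral attached to the
$j$th failure time. When the product is multiplied out from the left, the power
of $D$ remaining after $j$ factors is $j-S_j$. This defines the path, and the
binomial coefficients in its weight are those of Leibniz's rule. Beyond calculus
and the convergence theorems for integrals, we use only the fact that a Laplace
functional determines the law of a random measure.

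The tools are classical. Differentiating a Laplace functional is a standard way
to find a posterior distribution (see, for example, James, Lijoi and
Pr\"unster~(2009)). When all the $K_j$ are equal, the product above is the
operator form of the polynomials of Bell~(1934); see Ebrahimi-Fard, Lundervold
and Manchon~(2014), who also relate the noncommutative version to partitions
ordered by their maxima. The closest calculation is in Lehner~(2003,
Section~4.2), where powers of such an operator express the moments of one random
variable as a sum over \L ukasiewicz paths. Moving derivatives to the right is
known as normal ordering [Blasiak and Flajolet~(2011)]. What is added here is the
observation that nesting makes this one-variable calculus apply to the whole
likelihood of~(\ref{bathtub}). Section~\ref{sec:post} states and proves the
theorem, and Section~\ref{sec:MC} notes a consequence for simulation.

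\section{Posterior analysis via Leibniz's rule}\label{sec:post}

By a \emph{test function} we mean a bounded non-negative Borel function $h$ on
$\R$ with bounded support, and we write $\mu(h)=\int h\,d\mu$. The law of a
locally finite random measure $\mu$ is determined by the values
$\E[e^{-\mu(h)}]$ at test functions [Daley and Vere-Jones~(2008), Section~9.4].
The prior is specified by
\begin{equation}\label{Lap}
\cL(h)=\E[e^{-\mu(h)}]
=\exp\left[-\int_{\R}\int_0^\infty(1-e^{-h(u)x})\,\rho(dx|u)\,\eta(du)\right],
\end{equation}
where the L\'evy measure $\rho(dx|u)\eta(du)$ satisfies
\begin{equation}\label{Levy}
\int_B\int_0^\infty\min(x,1)\,\rho(dx|u)\,\eta(du)<\infty
\quad\text{for all bounded Borel sets }B.
\end{equation}

The data $\T=(T_1,\ldots,T_N)$ consist of $m$ failure times $T_1,\ldots,T_m$ in
$(0,\tau)$ and $N-m$ times censored at $\tau$. Fix $\theta$. The likelihood is
proportional to $e^{-\mu(g)}\prod_{i=1}^m\lambda(T_i|\mu,\theta)$, where $g$ is
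the test function
\[
g(u)=\int_0^\tau\sum_{i=1}^N\I(T_i\ge t)\,
[\I(t-\theta\le u<0)+\I(0<u\le t-\theta)]\,dt .
\]
As always in Bayes' formula, the prior mean of the likelihood is understood to
be positive and finite (see Remark~\ref{rem:scope}). In particular, no failure
time equals $\theta$. List the differences $T_i-\theta$, $i\le m$, as
\[
Z_1\le\cdots\le Z_{n^-}<0<Y_{n^+}\le\cdots\le Y_1,
\]
and put $A_j^-=[Z_j,0)$ and $A_j^+=(0,Y_j]$. The likelihood becomes
\begin{equation}\label{like}
e^{-\mu(g)}\prod_{j=1}^{n^-}\mu(A_j^-)\prod_{j=1}^{n^+}\mu(A_j^+),
\end{equation}
and the intervals form two disjoint chains,
\begin{equation}\label{nest}
A_1^-\supseteq A_2^-\supseteq\cdots,\qquad
A_1^+\supseteq A_2^+\supseteq\cdots,\qquad A_i^-\cap A_j^+=\emptyset .
\end{equation}
Let $\kappa_\ell(u)=\int_0^\infty x^\ell e^{-g(u)x}\rho(dx|u)$, assumed finite
for $1\le\ell\le m$ as in Ho~(2007). For a test function $h$ and $\ell\ge1$,
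put
\[
K^\pm_{j,\ell}(h)=\int_{A_j^\pm}\int_0^\infty x^\ell e^{-h(u)x}\,\rho(dx|u)\,\eta(du),
\]
so that $K^\pm_{j,\ell}(g)=\int_{A_j^\pm}\kappa_\ell\,d\eta$.

An \emph{$\bS$-path} of length $n$ is an integer vector $\bS=(S_0,\ldots,S_n)$
with $S_0=0$, $S_n=n$ and $S_{j-1}\le S_j\le j$ for $1\le j\le n$. Its
increments are $m_j=S_j-S_{j-1}$. For paths of length $n^\pm$, define
\begin{equation}\label{phi}
\phi^\pm(\bS,h)=\prod_{j:\,m_j>0}\binom{j-1-S_{j-1}}{j-S_j}K^\pm_{j,m_j}(h),
\qquad
\Phi^\pm(h)=\sum_{\bS}\phi^\pm(\bS,h).
\end{equation}
Empty products equal $1$, and $0\cdot\infty=0$.

\begin{thm}[Ho~(2007), Theorem~2.1]\label{main}
Let $\mu$ have the Laplace functional~(\ref{Lap}), and let the likelihood
be~(\ref{like}). Given $\theta$ and $\T$, the following three steps produce a
random measure $\mu^*$ whose law is the posterior distribution of $\mu$.
\begin{itemize}
\item[(i)] Draw independent paths $\bS^-$ and $\bS^+$, of lengths $n^-$ and
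$n^+$, with probabilities
\[
W^\pm(\bS^\pm)=\phi^\pm(\bS^\pm,g)/\Phi^\pm(g).
\]
\item[(ii)] Given the paths, draw independent pairs $(y_j^\pm,Q_j^\pm)$, one for
each positive increment $m_j^\pm$ of $\bS^\pm$, according to
\begin{align*}
\Pr\{y_j^\pm\in dy\}&\propto\I(y\in A_j^\pm)\,\kappa_{m_j^\pm}(y)\,\eta(dy),\\
\Pr\{Q_j^\pm\in dq\,|\,y_j^\pm=y\}&\propto q^{m_j^\pm}e^{-g(y)q}\rho(dq|y).
\end{align*}
\item[(iii)] Independently, draw a completely random measure $\mu_g$ with L\'evy
measure $e^{-g(u)x}\rho(dx|u)\eta(du)$, and set
\[
\mu^*=\mu_g+\sum_{j:\,m_j^->0}Q_j^-\delta_{y_j^-}
           +\sum_{j:\,m_j^+>0}Q_j^+\delta_{y_j^+}.
\]
\end{itemize}
\end{thm}

\begin{proof}
The first two steps show that, for every test function $h$,
\begin{equation}\label{key}
\E\Bigl[e^{-\mu(h)}\prod_j\mu(A_j^-)\prod_j\mu(A_j^+)\Bigr]
=\cL(h)\,\Phi^-(h)\,\Phi^+(h).
\end{equation}

\smallskip\noindent\emph{Step 1: Reduction to one derivative.}
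Attach a variable $s_j^\pm>0$ to each interval, and let
\[
h_s=h+\sum_js_j^-\I_{A_j^-}+\sum_js_j^+\I_{A_j^+},\qquad
D_j^\pm=-\partial/\partial s_j^\pm .
\]
Evaluate $\cL$, $K^\pm_{j,\ell}$ and $\Phi^\pm$ at $h_s$, and regard them as
functions of $s$. We may differentiate under the expectation and the integrals,
by~(\ref{Levy}) and the bound
$x^\ell e^{-\epsilon x}\le C_{\ell,\epsilon}\min(x,1)$ for $x\ge0$, $\ell\ge1$,
$\epsilon>0$. Thus the left side of~(\ref{key}) at $h_s$ is the result of
applying every $D_j^\pm$ once to $\cL=\E[e^{-\mu(h_s)}]$.

Consider one chain and drop its sign. Differentiation gives
\[
D_j\cL=K_{j,1}\cL,\qquad\qquad D_jK_{i,\ell}=K_{i,\ell+1}\quad(i\ge j),
\]
the latter because $A_i\subseteq A_j$. Hence $D_j$ agrees with $D:=D_1$ on any
polynomial $P$ in the $K_{i,\ell}$ with $i>j$, and
\[
D_j(\cL P)=\cL\cdot(D+K_{j,1})P .
\]
Here $(D+K_{j,1})P$ is a polynomial in the $K_{i,\ell}$ with $i\ge j$. So we may
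start from $P=1$ and take $j=n,\ldots,1$ in turn, to obtain
\begin{equation}\label{product}
D_1\cdots D_n\cL=\cL\cdot(D+K_{1,1})\cdots(D+K_{n,1})\,1 .
\end{equation}

\smallskip\noindent\emph{Step 2: Leibniz's rule.}
Since $D^rK_{j,1}=K_{j,r+1}$, Leibniz's rule gives, for $0\le a\le j-1$, the
operator identity
\begin{equation}\label{Leibniz}
D^{j-1-a}(D+K_{j,1})=\sum_{b=a}^{j}w_j(a,b)\,D^{j-b},\qquad
w_j(a,b)=\begin{cases}1,&b=a,\\[2pt]
\binom{j-1-a}{j-b}K_{j,b-a},&b>a.\end{cases}
\end{equation}
Use it for $j=1,\ldots,n$ in turn, writing $a=S_{j-1}$ and $b=S_j$. This yields
\[
(D+K_{1,1})\cdots(D+K_{n,1})
=\sum\Bigl[\,\prod_{j=1}^n w_j(S_{j-1},S_j)\Bigr]D^{n-S_n},
\]
summed over all integer sequences with $S_0=0$ and $S_{j-1}\le S_j\le j$. On the
constant function $1$, only the terms with $S_n=n$ survive. These are indexed by
the $\bS$-paths, and their coefficients are the weights~(\ref{phi}).
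So~(\ref{product}) reads $D_1\cdots D_n\cL=\cL\,\Phi$.

Apply this to the positive chain and then to the negative one. As the chains are
disjoint, $\Phi^+$ does not depend on the $s_j^-$, and the result is
$\cL\,\Phi^-\Phi^+$. This proves~(\ref{key}) at $h_s$, and monotone convergence
as $s\downarrow0$ proves it at $h$.

\smallskip\noindent\emph{Step 3: Bayes' formula.}
For a test function $f$, divide~(\ref{key}) at $g+f$ by~(\ref{key}) at $g$:
\begin{equation}\label{post}
\E[e^{-\mu(f)}|\theta,\T]=\frac{\cL(g+f)}{\cL(g)}
\prod_{\sigma\in\{-,+\}}\Biggl[\sum_{\bS}W^\sigma(\bS)
\prod_{j:\,m_j>0}\frac{K^\sigma_{j,m_j}(g+f)}{K^\sigma_{j,m_j}(g)}\Biggr].
\end{equation}
Paths with $W^\sigma(\bS)=0$ are omitted, as they may be because
$\phi^\sigma(\bS,g+f)\le\phi^\sigma(\bS,g)$. For the other paths all denominators
are positive and finite. By~(\ref{Lap}),
\[
\frac{\cL(g+f)}{\cL(g)}
=\exp\left[-\int_{\R}\int_0^\infty(1-e^{-f(u)x})\,e^{-g(u)x}\rho(dx|u)\,\eta(du)\right]
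=\E[e^{-\mu_g(f)}].
\]
Given $\bS^\sigma=\bS$, the pair $(y_j^\sigma,Q_j^\sigma)$ in~(ii) has law
\[
\I(y\in A_j^\sigma)\,q^{m_j}e^{-g(y)q}\rho(dq|y)\,\eta(dy)\big/K^\sigma_{j,m_j}(g),
\]
so the last ratio in~(\ref{post}) is the conditional mean of
$\exp[-Q_j^\sigma f(y_j^\sigma)]$. By the independence in (i)--(iii), the right
side of~(\ref{post}) equals $\E[e^{-\mu^*(f)}]$. The two Laplace functionals
agree, and hence so do the laws.
\end{proof}

\begin{rem}
Ho~(2007) writes $n$ for $n^+$, $g_{N,\theta}$ for $g$, and
$|\mathbb{C}_{\bS}|$ for the product of binomial coefficients in~(\ref{phi}).
That product counts the partitions of $\{1,\ldots,n\}$ having, whenever $m_j>0$,
a cell of size $m_j$ with largest element $j$ [Brunner and Lo~(1989)]. Indeed,
if the cells are formed in increasing order of $j$, the other $m_j-1$ members
are chosen from $j-1-S_{j-1}$ unused indices. The proof did not use this
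interpretation.
\end{rem}

\begin{rem}\label{rem:scope}
Identity~(\ref{key}) holds in $[0,\infty]$ under~(\ref{Levy}) alone. It shows
that~(\ref{like}) has a positive and finite prior mean exactly when both
families of weights in~(i) can be normalized. Our convention on Bayes' formula
is therefore just what the statement of the theorem presupposes.
\end{rem}

\begin{rem}
The proof uses only that $g$ is a test function and that the $A_j^\pm$ are
bounded Borel sets satisfying~(\ref{nest}). Ties and atoms of $\eta$ are allowed,
and an empty chain gives a one-path formula for monotone rates. The proportional
hazards model with given coefficients $\beta$ and covariates $X_i$ is covered by
replacing $\I(T_i\ge t)$ with $\I(T_i\ge t)\exp(\beta^TX_i)$ in $g$.
\end{rem}

The same identity gives the Bayes estimator and the posterior of the change
point; compare Corollary~2.1 and Theorem~2.3 of Ho~(2007).

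\begin{cor}
For $t>\theta$, let $\Phi_t^+$ be the sum in~(\ref{phi}) for the positive chain
with $(0,t-\theta]$ inserted in its place. For $t<\theta$, define $\Phi_t^-$
likewise by inserting $[t-\theta,0)$ in the negative chain. Then
\[
\E[\lambda(t|\mu,\theta)|\theta,\T]=
\begin{cases}\Phi_t^-(g)/\Phi^-(g),&t<\theta,\\
\Phi_t^+(g)/\Phi^+(g),&t>\theta.\end{cases}
\]
If $\theta$ has a prior $\pi$, independently of $\mu$, then its posterior is
proportional to
\[
\I(\theta\notin\{T_1,\ldots,T_m\})\,\cL(g)\,\Phi^-(g)\,\Phi^+(g)\,\pi(d\theta),
\]
where $g$ and the chains depend on $\theta$.
\end{cor}

\begin{proof}
The rate $\lambda(t|\mu,\theta)$ is the $\mu$-measure of the inserted interval.
So the first claim follows on dividing~(\ref{key}) for the enlarged chain
by~(\ref{key}) for the original one, both at $h=g$. The second holds
because~(\ref{key}) at $h=g$ is the likelihood of $\theta$ with $\mu$ integrated
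out.
\end{proof}

\section{An exact Monte Carlo procedure}\label{sec:MC}

Ho~(2007) samples the paths by Markov chain and importance sampling methods. For
fixed $\theta$ they can also be drawn exactly. The weight of a path is a product
of one-step factors, so the standard device of forward summation and backward
sampling applies. Consider one chain, of length $n$, and let $w_j(a,b)$ be as
in~(\ref{Leibniz}), with each $K_{j,\ell}$ evaluated at $g$.

\begin{algorithm}
\leavevmode
\begin{itemize}
\item[(I)] Put $c_0(0)=1$. For $j=1,\ldots,n$ and $0\le b\le j$, compute
\[
c_j(b)=\sum_{a=0}^{\min(b,\,j-1)}c_{j-1}(a)\,w_j(a,b).
\]
\item[(II)] Put $S_n=n$. For $j=n,\ldots,1$, choose $S_{j-1}=a$, where
$0\le a\le\min(S_j,j-1)$, with probability $c_{j-1}(a)\,w_j(a,S_j)/c_j(S_j)$.
\end{itemize}
\end{algorithm}

Unfolding~(I) gives $c_n(n)=\Phi(g)$. The probabilities in~(II) telescope to
$\phi(\bS,g)/\Phi(g)=W(\bS)$, as required. Once the $n(n+1)/2$ integrals
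$K_{j,\ell}(g)$, $\ell\le j$, are known, step~(I) takes $O(n^3)$ arithmetic
operations and each draw takes $O(n^2)$. Independent runs for the two chains
carry out step~(i) of Theorem~\ref{main}.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

\textsc{Bell, E. T.} (1934). Exponential polynomials. \emph{Ann. of Math.}
\textbf{35}, 258--277.

\textsc{Blasiak, P.} and \textsc{Flajolet, P.} (2011). Combinatorial models of
creation--annihilation. \emph{S\'em. Lothar. Combin.} \textbf{65}, Art.~B65c.
arXiv:1010.0354.

\textsc{Brunner, L. J.} and \textsc{Lo, A. Y.} (1989). Bayes methods for a
symmetric unimodal density and its mode. \emph{Ann. Statist.} \textbf{17},
1550--1566.

\textsc{Daley, D. J.} and \textsc{Vere-Jones, D.} (2008). \emph{An Introduction
to the Theory of Point Processes}, Vol.~II, 2nd ed. Springer, New York.

\textsc{Dykstra, R. L.} and \textsc{Laud, P.} (1981). A Bayesian nonparametric
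approach to reliability. \emph{Ann. Statist.} \textbf{9}, 356--367.

\textsc{Ebrahimi-Fard, K.}, \textsc{Lundervold, A.} and \textsc{Manchon, D.}
(2014). Noncommutative Bell polynomials, quasideterminants and incidence Hopf
algebras. arXiv:1402.4761.

\textsc{Ho, M.-W.} (2006). A Bayes method for a monotone hazard rate via
$\bS$-paths. \emph{Ann. Statist.} \textbf{34}, 820--836.

\textsc{Ho, M.-W.} (2007). A Bayes method for a bathtub failure rate via two
$\bS$-paths. arXiv:0707.2257.

\textsc{James, L. F.} (2005). Bayesian Poisson process partition calculus with
an application to Bayesian L\'evy moving averages. \emph{Ann. Statist.}
\textbf{33}, 1771--1799.

\textsc{James, L. F.}, \textsc{Lijoi, A.} and \textsc{Pr\"unster, I.} (2009).
Posterior analysis for normalized random measures with independent increments.
\emph{Scand. J. Statist.} \textbf{36}, 76--97.

\textsc{Lehner, F.} (2003). Cumulants, lattice paths, and orthogonal
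polynomials. \emph{Discrete Math.} \textbf{270}, 177--191. arXiv:math/0110031.

\textsc{Lo, A. Y.} and \textsc{Weng, C.-S.} (1989). On a class of Bayesian
nonparametric estimates: II. Hazard rate estimates. \emph{Ann. Inst. Statist.
Math.} \textbf{41}, 227--245.

\endgroup
\end{document}
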